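\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed complexity of a regularized proximal Newton method for nonconvex robust regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $\psi(Ax-b)+g(x)$, where $A\in\R^{m\times n}$ is arbitrary, $g$ is any closed convex function that is bounded below, and $\psi$ is a sum of smooth scalar losses with two simple inflection points, such as the Student's $t$ loss. For a proximal Newton method with convex subproblems regularized in the data space, we show that noise in $b$ can replace the usual KL and error bound assumptions. Let the entries of $b$ be independent, with unimodal densities bounded by $1/\sigma$. If the nearly stationary iterates have bounded residuals, at most $\iota$ of which lie where the loss is concave, then the number of iterations needed for accuracy $\varepsilon$ is at most a term independent of $\varepsilon$ plus a random variable of mean at most $(Cm^2)^{\iota+1}\sigma^{-\iota}\log(1/\varepsilon)$. Here $C$ depends only on the loss and the residual bound. The factor $\sigma^{-\iota}\log(1/\varepsilon)$ is sharp for this method when the starting point may depend on $b$. We also prove that, for almost every $b$, the fitted values and objective values of every bounded run converge R-linearly, although the KL property of exponent $1/2$ can fail for an open set of $b$. When a run approaches a global minimizer with bounded residuals, its asymptotic cost per digit is polynomial in $m$ and $1/\sigma$ with high probability, whatever $\iota$ is.
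\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times n}$ be a design matrix and $b\in\R^m$ a vector of observations. This paper concerns the regularized robust regression problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x):=f(x)+g(x),\qquad f(x):=\psi(Ax-b),\quad \psi(u):=\sum_{i=1}^m\phi(u_i),
\end{equation}
under the following standing assumption.

\begin{assumption}\label{ass1}
\begin{description}
\item[(i)] $\phi\in C^4(\R)$ is bounded below, $|\phi'''|\le1$, and $|\phi'|,|\phi''|\le L$ for some $L\ge1$;
\item[(ii)] there are $a_-<a_+$ such that $\phi''>0$ on $(a_-,a_+)$, $\phi''<0$ outside $[a_-,a_+]$, and $\phi'''(a_\pm)\ne0$;
\item[(iii)] $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), convex and bounded below.
\end{description}
\end{assumption}

The bound on $\phi'''$ only fixes the scale of $F$. After scaling, Assumption \ref{ass1} covers the Student's $t$ loss $\log(1+t^2/\nu)$, the Welsch loss $1-e^{-t^2}$ and the Geman--McClure loss $t^2/(1+t^2)$. Nothing is required of $A$, and $g$ need not be polyhedral or definable. In particular, stationary points may be nonisolated and $F$ may lack the Kurdyka--{\L}ojasiewicz (KL) property. We call an index $i$ an \emph{outlier} at $x$ if $(Ax-b)_i\notin[a_-,a_+]$. The number of outliers is the number of negative eigenvalues of $\nabla^2\psi(Ax-b)$.

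Such losses are used because the observations are noisy. Our probabilistic results use this noise and no other randomness.

\begin{assumption}\label{ass2}
$A$ and $g$ are fixed, and $b_1,\dots,b_m$ are independent random variables with unimodal densities $\rho_i\le1/\sigma$, where $\sigma\in(0,1]$.
\end{assumption}

For example, $b$ may be any fixed vector plus independent Gaussian, uniform or Student's $t$ errors.

\subsection{Related works}

For convex $f$, superlinear convergence of regularized proximal Newton methods without strong convexity was obtained by Yue, Zhou and So \cite{Yue19} under the Luo--Tseng error bound, and by Mordukhovich et al.\ \cite{Mordu23} under H\"olderian subregularity. Liu, Pan, Wu and Yang \cite{LPWY}, whose paper is our starting point, treated nonconvex $\psi$ by convexifying $\nabla^2\psi$. They proved an R-linear rate under the KL property of exponent $1/2$. Their superlinear rates require either a H\"olderian error bound on the set of stationary points with $\nabla^2\psi\succeq0$, that is, without outliers, or an error bound of order greater than one. Variants and sharper exponents are given in \cite{vomDahl,LeeWright26}. Liu, Pan and Qian \cite{LPQ} use nonconvex subproblems and obtain superlinear convergence for KL exponents below $2/3$, together with a global bound that is polynomial in the reciprocal of the accuracy.

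These fast rates are conditional and asymptotic. Error bounds can be verified for strongly convex $\psi$ and structured $g$ \cite{ZhouSo}, but the Lipschitzian one can fail for the Student's $t$ loss even when $g$ is the $\ell_1$-norm (Section \ref{sec5.1}). Moreover, nothing controls their constants or the time needed to reach the region where they hold. Some obstruction is to be expected, since computing a KKT point is CLS-complete already for box-constrained quadratic programs \cite{FGHS}.

Perturbing the problem is a classical remedy. A generic linear term in the objective yields various forms of nondegeneracy \cite{DL11,DIL16}, but those results are qualitative. Smoothed analysis \cite{ST04} gives quantitative bounds, notably for $k$-means with noisy data and an arbitrary initialization \cite{AMR11}. In smooth optimization, Cortild and Cartis \cite{CC26} analyze gradient and cubic Newton methods after a random quadratic perturbation, under conditions such as convexity or radial monotonicity. Noise in $b$ behaves differently from a perturbation of the objective by a linear or quadratic term. It moves $\nabla f$ through the matrix $A^{\top}\nabla^2\psi$, so it has no first-order effect on a residual that sits at an inflection point. This leads to the question answered here: does the noise already present in $b$ make a proximal Newton method fast, uniformly over $A$ and $g$?

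\subsection{Our contributions}

We analyze Algorithm \ref{alg}, a variant of the method in \cite{LPWY} that solves one convex subproblem inexactly per iteration. No KL property, error bound or second-order condition is assumed.

First, we bound its smoothed complexity (Theorem \ref{thm-main}). Suppose that the nearly stationary iterates have residuals bounded by $R$ and at most $\iota$ outliers. Apart from a term independent of $\varepsilon$, the number of iterations needed for accuracy $\varepsilon$ is then bounded by a random variable of mean at most
\[
(Cm^2)^{\iota+1}\,\sigma^{-\iota}\,\log(1/\varepsilon),
\]
where $C$ depends only on $\phi$ and $R$. The choice $\iota=m$ is always allowed. A second bound, polylogarithmic in $1/\varepsilon$, has the rank of $A$ in place of $\iota$. Both bounds permit the starting point to depend on $b$. In that setting, Theorem \ref{thm-lower} shows that their powers of $1/\sigma$ are sharp for this method, so the exponential dependence on $\iota$ cannot be removed.

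Second, for almost every $b$ we prove an error bound at every stationary point, in a metric adapted to the curvature of $\phi$ (Proposition \ref{prop-eb}). It implies that $Ax^k$, $F(x^k)$ and the KKT residual converge R-linearly along every bounded run (Theorem \ref{thm-linear}). This includes instances on which the proximal gradient method is sublinear for an open set of $b$.

Third, with high probability the exponential constants do not occur at global minimizers with residuals bounded by $R$. There the asymptotic number of iterations per digit is polynomial in $m$ and $1/\sigma$ for any number of outliers (Theorem \ref{thm-global}).

The upper bound in terms of $\iota$ and both convergence theorems rest on a reflection. If each outlying observation is reflected across its fitted value, a stationary point of \eqref{prob} becomes a solution of a convex problem. Nearly stationary points can then be counted by a volume argument in the space of reflected observations, whose dimension is the number of outliers. The reflection is a nonlinear form of Minty's parametrization \cite{Minty}. Counting near-critical values goes back to Yomdin \cite{Yomdin}, and our integral has the form of a Kac--Rice estimate \cite{AW}.

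\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $v_S$ for the subvector of $v$ indexed by $S$. The residual of $x$ is $u=Ax-b$, and $u^k,\bar u,u'$ correspond to $x^k,\bar x,x'$. The KKT residual is $r(x):=\|x-\mathcal P_g(x-\nabla f(x))\|$, where $\mathcal P_g$ is the proximal mapping of $g$, and $x$ is stationary if $r(x)=0$. Throughout, $R>\max\{|a_-|,|a_+|\}$. The letters $C$ and $c$ denote positive constants that depend only on $\phi$ and $R$ and may change from line to line.

\section{Preliminaries}\label{sec2}

\subsection{Nearly stationary points of problem \eqref{prob}}

For $\mu>0$ and $x\in{\rm dom}\,g$, define
\begin{gather*}
\|s\|_{u,\mu}^2:=\sum_{i=1}^m(|\phi''(u_i)|+\mu)s_i^2,\qquad
\ell_x(x'):=\ip{\nabla f(x)}{x'-x}+g(x')-g(x),\\
\delta_\mu(x):=\sup_{x'}\Big\{-\ell_x(x')-\tfrac12\|A(x'-x)\|_{u,\mu}^2\Big\}.
\end{gather*}
The decrement $\delta_\mu(x)$ is nonnegative, and it is finite because $g$ is bounded below.

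\begin{definition}
A point $x\in{\rm dom}\,g$ is called $\mu$-stationary if $\delta_\mu(x)\le\mu^3$.
\end{definition}

\begin{lemma}\label{lem-dec}
Let $x\in{\rm dom}\,g$ and $\mu>0$.
\begin{description}
\item[(i)] $\delta_\mu(x)$ is nonincreasing in $\mu$, and $\delta_\mu(x)\le2\delta_{2\mu}(x)$.
\item[(ii)] $r(x)^2\le2\max\{1,(L+\mu)\|A\|^2\}\,\delta_\mu(x)$, and $\delta_\mu(x)=0$ if $x$ is stationary.
\item[(iii)] If $x$ is $\mu$-stationary, then for every $x'$, with $s=A(x'-x)$,
\begin{align}
\ell_x(x')&\ge-\mu^3-2\mu^{3/2}\|s\|_{u,\mu},\label{lin}\\
F(x)-F(x')&\le\mu^3+\|s\|_{u,\mu}^2+\|s\|^3.\label{val}
\end{align}
\end{description}
\end{lemma}
\begin{proof}
Since $\ell_x$ is convex and $\ell_x(x)=0$, testing the supremum at $x+t(x'-x)$ gives
\begin{equation}\label{scale}
\delta_\mu(x)\ge-t\,\ell_x(x')-\tfrac12t^2\|s\|_{u,\mu}^2\qquad\text{for }t\in(0,1].
\end{equation}
The monotonicity in (i) is clear. For the inequality, use \eqref{scale} with $2\mu$, $t=1/2$ and $\|s\|_{u,2\mu}^2\le2\|s\|_{u,\mu}^2$. For (ii), the point $x'=\mathcal P_g(x-\nabla f(x))$ satisfies $\ell_x(x')\le-r(x)^2$, and we take $1/t=\max\{1,(L+\mu)\|A\|^2\}$. At a stationary point $\ell_x\ge0$, so $\delta_\mu(x)=0$. The choice $t=\mu^{3/2}/(\mu^{3/2}+\|s\|_{u,\mu})$ gives \eqref{lin}. The choice $t=1$ and Taylor's formula for $\psi$ give \eqref{val}.
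\end{proof}

\subsection{Reflected convex problems}\label{sec2.2}

Let $\varpi$ equal $|\phi''|$ on $[-R,R]$, extended continuously by a constant on each side, and put $w_\mu:=\varpi+\mu$. The function $\varpi$ is $1$-Lipschitz and satisfies $c\min\{1,{\rm dist}(t,\{a_-,a_+\})\}\le\varpi(t)\le L$.

\begin{lemma}\label{lem-scalar}
There is $c\in(0,1]$ such that for all $t,s\in\R$ and $\mu\in(0,1]$,
\begin{equation}\label{scalar}
s\int_t^{t+s}\varpi\ \ge\ c\,\big(\varpi(t)+\min\{|s|,1\}\big)s^2\ \ge\ c\,\big(w_\mu(t)s^2-\mu^3\big).
\end{equation}
\end{lemma}
\begin{proof}
At least half of the interval of integration is at distance $|s|/8$ or more from $a_\pm$. Hence the left side is at least $c\min\{|s|,1\}s^2$. If $|s|\le\varpi(t)$, it is also at least $\varpi(t)s^2/2$. If $|s|>\varpi(t)$, then $\varpi(t)\le L\min\{|s|,1\}$. This proves the first inequality. For the second, distinguish $|s|\ge\mu$ from $|s|<\mu$.
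\end{proof}

A \emph{pattern} assigns to each index $i$ one of the intervals $[-R,a_-]$, $[a_-,a_+]$, $[a_+,R]$. A vector $u$ \emph{fits} the pattern if each $u_i$ lies in its interval. Fix a pattern and let $S$ be the set of indices with an outer interval. Let $\Sigma$ be the diagonal matrix with $\Sigma_{ii}=-1$ for $i\in S$ and $\Sigma_{ii}=1$ otherwise. Choose functions $\Gamma_i$ with $\Gamma_i''=\varpi$ and $\Gamma_i'=\Sigma_{ii}\phi'$ on the $i$th interval, and put $\Gamma(v):=\sum_i\Gamma_i(v_i)$. Then $\Gamma$ is strictly convex and coercive, and $\nabla\psi(u)=\Sigma\nabla\Gamma(u)$ whenever $u$ fits the pattern.

Let $h$ be the lsc hull of $y\mapsto\inf\{g(x):Ax=y\}$. It is proper, convex and bounded below. For $z\in\R^m$ define
\[
Y(z):=\mathop{\rm argmin}_{y\in\R^m}\big\{\Gamma(\Sigma(y-z))+h(y)\big\},\quad V(z):=\Sigma(Y(z)-z),\quad B(z):=Y(z)-V(z).
\]
These maps do not depend on $b$. The optimality condition is $-\Sigma\nabla\Gamma(V(z))\in\partial h(Y(z))$. By monotonicity of $\partial h$, the vectors $v=V(z)$ and $v'=V(z')$ satisfy
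\begin{equation}\label{mono}
\ip{\nabla\Gamma(v')-\nabla\Gamma(v)}{v'-v+\Sigma(z'-z)}\le0.
\end{equation}
Together with \eqref{scalar} and $\varpi\le L$, this shows that $V$ is continuous.

The \emph{reflected data} of a point $x$ is $z^x:=Ax-\Sigma u$. Thus $z_i^x=b_i$ for $i\notin S$ and $z_i^x=b_i+2u_i$ for $i\in S$. For every $z$,
\begin{equation}\label{Bid}
B(z)-b=(z-z^x)+(\Sigma-I)(V(z)-u).
\end{equation}
The next lemma shows that a nearly stationary residual can be recovered from approximate knowledge of the reflected data, even at inflection points.

\begin{lemma}\label{lem-key}
There is $K=C\sqrt m\ge1$ with the following property. Let $\mu\in(0,1]$, let $x$ be $\mu$-stationary, and let $u$ fit the pattern. If $w_\mu(u_i)(z_i-z_i^x)^2\le\mu^3$ for all $i$, then
\[
\|V(z)-u\|_{u,\mu}\le K\mu^{3/2},\qquad\text{and hence}\qquad\|V(z)-u\|\le K\mu.
\]
\end{lemma}
\begin{proof}
Write $y=Ax$, $Y=Y(z)$, $s=V(z)-u$ and $\zeta=\Sigma(z-z^x)$, so that $Y-y=\Sigma(s+\zeta)$. Inequality \eqref{lin} bounds $g(x')$ from below by a continuous function of $Ax'$. The same bound therefore holds for $h$:
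\[
h(Y)\ge g(x)-\ip{\Sigma\nabla\Gamma(u)}{Y-y}-\mu^3-2\mu^{3/2}\|Y-y\|_{u,\mu}.
\]
The optimality condition gives $g(x)\ge h(y)\ge h(Y)+\ip{\Sigma\nabla\Gamma(u+s)}{Y-y}$. Add the two inequalities and put $\gamma_i:=\int_{u_i}^{u_i+s_i}\varpi$. We obtain
\begin{equation}\label{key1}
\sum_{i=1}^m\gamma_i(s_i+\zeta_i)\le\mu^3+2\mu^{3/2}\big(\|s\|_{u,\mu}+\sqrt m\,\mu^{3/2}\big).
\end{equation}
Let $w_i=w_\mu(u_i)$. If $|s_i|\ge2|\zeta_i|$, then $\gamma_i(s_i+\zeta_i)\ge\gamma_is_i/2\ge(c/2)(w_is_i^2-\mu^3)$ by \eqref{scalar}. If $|s_i|<2|\zeta_i|$, then $|s_i|\le2\mu$ and $w_is_i^2\le4\mu^3$. In this case $|\gamma_i|\le w_i|s_i|$ and $\gamma_is_i\ge0$, so $\gamma_i(s_i+\zeta_i)\ge-2\mu^3\ge(c/2)w_is_i^2-4\mu^3$. The left side of \eqref{key1} is thus at least $(c/2)\|s\|_{u,\mu}^2-4m\mu^3$. Solving the resulting quadratic inequality proves the lemma.
\end{proof}

\section{Proximal Newton method regularized in the data space}\label{sec3}

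At the iterate $x^k$ we use the convex model
\begin{equation}\label{model}
\Theta_k(x):=F(x^k)+\ell_{x^k}(x)+\tfrac12(x-x^k)^{\top}G_k(x-x^k),\qquad G_k:=A^{\top}\big(|\nabla^2\psi(u^k)|+\mu_kI\big)A,
\end{equation}
where the absolute value is taken entrywise. Note that $F(x^k)-\inf\Theta_k=\delta_{\mu_k}(x^k)$.

\begin{algorithm}[h]
\caption{\bf(Inexact proximal Newton method regularized in the data space)}\label{alg}
\textbf{Input:} $x^0\in{\rm dom}\,g$. Set $\mu_0=1$.

\textbf{For} $k=0,1,2,\ldots$ \textbf{do}
\begin{enumerate}
\item Find $\hat x^k$ such that $\Delta_k:=F(x^k)-\Theta_k(\hat x^k)\ge\frac12\big(F(x^k)-\inf\Theta_k\big)$.
\item If $\Delta_k\le\mu_k^3/12$, \emph{accept}: set $x^{k+1}=\hat x^k$ and $\mu_{k+1}=\mu_k/2$.
\item Otherwise \emph{reject}: set $x^{k+1}=x^k$ and $\mu_{k+1}=2\mu_k$.
\end{enumerate}
\textbf{end (for)}
\end{algorithm}

\begin{remark}
{\bf(a)} The matrix $G_k$ is the one proposed at the end of \cite[Section 4]{LPWY}, with their parameter $a_1$ equal to $2$ and with $\mu_kA^{\top}A$ in place of $\mu_kI$. This replacement makes the method invariant under invertible linear changes of $x$. The update of $\mu_k$ replaces their line search and imitates the scaling of cubic regularization \cite{NP06}.

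{\bf(b)} Step 1 is the inexactness criterion of Lee and Wright \cite{LeeWright19}. It can be met even when $\inf\Theta_k$ is not attained.
\end{remark}

An accepted iteration is called \emph{balanced} if the preceding iteration was rejected. For $\varepsilon\in(0,1/2]$, let $T(\varepsilon)$ be the first accepted index $k$ with $\mu_k\le\varepsilon$. By part (i) below and Lemma \ref{lem-dec}, the point $x^{T(\varepsilon)}$ is $\varepsilon$-stationary and its KKT residual is at most $C(1+\|A\|)\varepsilon^{3/2}$.

\begin{proposition}\label{prop-alg}
Every run of Algorithm \ref{alg} has the following properties.
\begin{description}
\item[(i)] If $k$ is accepted, then $x^k$ is $\mu_k$-stationary, $\|u^{k+1}-u^k\|\le\mu_k$ and $F(x^{k+1})\le F(x^k)-\Delta_k$.
\item[(ii)] If $k$ is balanced, then $\Delta_k\ge\mu_k^3/384$.
\item[(iii)] Some iteration is accepted, at most four consecutive rejections follow any acceptance, and $\mu_k\to0$.
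\item[(iv)] Let $\bar\mu\in(0,1]$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $n_j$ be the number of balanced $k\le T(\varepsilon)$ with $\mu_k=2^{-j}\le\bar\mu$. Then
\begin{equation}\label{count}
T(\varepsilon)\le3072\,\bar\mu^{-3}\big(F(x^0)-\inf F\big)+J+8\sum_{j=0}^Jn_j.
\end{equation}
\end{description}
\end{proposition}
\begin{proof}
Consider an accepted $k$, drop the index $k$, and put $s=A(\hat x-x)$.

{\bf(i)} We have $\delta_\mu(x)\le2\Delta\le\mu^3$. At the midpoint of $x$ and $\hat x$, convexity gives $\Theta\le F(x)-\Delta/2-\|s\|_{u,\mu}^2/8$. Since $\inf\Theta\ge F(x)-2\Delta$, it follows that
\begin{equation}\label{step}
\|s\|_{u,\mu}^2\le12\Delta\le\mu^3.
\end{equation}
Hence $\|s\|\le\mu$, and Taylor's formula yields $F(\hat x)\le\Theta(\hat x)$.

{\bf(ii)} The preceding rejection shows that $\delta_{\mu/2}(x)>\mu^3/96$. By Lemma \ref{lem-dec} (i), $\Delta\ge\delta_\mu(x)/2\ge\delta_{\mu/2}(x)/4$.

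{\bf(iii)} Since $\delta_\mu(x^0)\le\delta_1(x^0)<\infty$ for $\mu\ge1$, some iteration is accepted. For any $x'$, with $t=A(x'-\hat x)$, we have
\[
-\Delta\le\Theta(x')-\Theta(\hat x)=\ell_{\hat x}(x')+\ip{e}{t}+\tfrac12\|t\|_{u,\mu}^2,
\]
where $e=\nabla\psi(u)+(|\nabla^2\psi(u)|+\mu I)s-\nabla\psi(u+s)$. From $|s_i|\le\mu$ we get $|e_i|\le2(|\phi''(u_i)|+\mu)|s_i|$ and $\|t\|_{u,\mu}^2\le2\|t\|_{u+s,\mu}^2$. Thus $\ip{e}{t}\le2\|s\|_{u,\mu}^2+\frac12\|t\|_{u,\mu}^2$, and \eqref{step} gives
\[
\ell_{\hat x}(x')+2\|t\|_{u+s,\mu}^2\ge-25\Delta.
\]
Applying this at $\hat x+(x'-\hat x)/4$ yields $\delta_\mu(\hat x)\le100\Delta<(8\mu)^3/12$. So a rejection at $\hat x$ is possible only for the parameters $\mu/2,\mu,2\mu,4\mu$.

By (i) and (ii), the sum of $\mu_k^3$ over all balanced $k$ is at most $384(F(x^0)-\inf F)$. Every rise of $\mu_k$ ends at a balanced iteration, and otherwise $\mu_k$ is halved. Hence $\mu_k\to0$.

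{\bf(iv)} Up to time $T(\varepsilon)$ we have $\mu_k\ge2^{-J}$, with equality at $k=T(\varepsilon)$. So $T(\varepsilon)$ equals $J$ plus twice the number of earlier rejections. A balanced iteration $k$ is immediately preceded by at most $4\max\{1,\mu_k^3\}$ rejections; this also covers the initial run of rejections, which has length $\log_2\mu_k$. The bound equals $4$ if $\mu_k\le\bar\mu$ and is at most $4\mu_k^3/\bar\mu^3$ otherwise. Summation gives \eqref{count}.
\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

\subsection{Expected number of iterations}

Consider sets of $\mu$-stationary points that satisfy $\|u\|_\infty\le R$, have at most $\iota$ outliers, and have objective values at least $\mu^3/384$ apart from one another. Let $N_\mu^\iota(b)$ be the supremum of the cardinalities of such sets. The event $\{N_\mu^\iota\ge j\}$ is a projection of a Borel set, so it and its sections are Lebesgue measurable. The same applies to the other events below.

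Put $\rho_i^*(z):=\sup\{\rho_i(t):|t-z|\le2R+1\}$. The superlevel sets of $\rho_i$ are intervals, and passing to $\rho_i^*$ lengthens each nonempty one by $4R+2$. Hence
\begin{equation}\label{envelope}
\int_\R\rho_i^*\le1+(4R+2)/\sigma\le C/\sigma.
\end{equation}
The main point of the next result is that its first bound does not depend on $\mu$.

\begin{proposition}\label{prop-count}
Under Assumption \ref{ass2}, for all $\mu\in(0,1]$ and $\iota\in\{0,\dots,m\}$, with $d={\rm rank}\,A$,
\begin{description}
\item[(i)] $\E N_\mu^\iota\le(Cm^2)^{\iota+1}\sigma^{-\iota}$;
\item[(ii)] $\E N_\mu^m\le(Cm^5)^{d+1}\sigma^{-d}\log^{2d}(2/\mu)$.
\end{description}
\end{proposition}
\begin{proof}
Part (ii) is proved in Appendix \ref{appA}. For (i), there are at most $(2m+1)^\iota$ patterns with $|S|\le\iota$. Fix one of them and condition on $b_{S^c}$. We identify $z\in\R^S$ with the vector $(z,b_{S^c})\in\R^m$. The maps $V$ and $B$ on $\R^S$ are then independent of $b_S$. Write $\tau=\mu^{3/2}$.

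Let $x^1,\dots,x^N$ be an admissible set whose residuals fit the pattern. To each point attach the box
\[
Q_j:=\big\{z\in\R^S:\ |z_i-z_i^{x^j}|\le\tau/w_\mu(u_i^j)^{1/2}\ \text{ for all }i\in S\big\}.
\]
Lemma \ref{lem-key} applies to $x^j$ and every $z\in Q_j$.

We first bound the overlap of the boxes. Suppose that $z\in Q_j\cap Q_l$, and let $s=u^l-u^j$. Both residuals are within $K\mu$ of $V(z)$. Thus $\|s\|\le2K\mu$ and $w_\mu(u_i^j)\le(1+2K)w_\mu(u_i^l)$ for all $i$. The triangle inequality through $V(z)$ then gives $\|s\|_{u^j,\mu}^2\le CK^3\mu^3$. By \eqref{val} and symmetry, $|F(x^j)-F(x^l)|\le Cm^2\mu^3$. Since the values are separated, each $z$ lies in at most $Cm^2$ boxes.

Next put $\lambda_i(z):=\tau/w_\mu(V_i(z))^{1/2}$. For $z\in Q_j$, the weights $w_\mu(u_i^j)$ and $w_\mu(V_i(z))$ differ by a factor of at most $1+K$. Therefore
\[
\frac1{{\rm vol}\,Q_j}\le\prod_{i\in S}\frac{\sqrt{1+K}}{2\lambda_i(z)}.
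\]
Moreover, \eqref{Bid} and $z_i^{x^j}=b_i+2u_i^j$ give
\begin{equation}\label{event}
|b_i-B_i(z)|\le(1+2K)\sqrt{1+K}\,\lambda_i(z),\qquad|b_i-z_i|\le2R+1\qquad(i\in S).
\end{equation}
It follows that
\[
N=\sum_{j=1}^N\int_{Q_j}\frac{dz}{{\rm vol}\,Q_j}\le Cm^2\int_{\R^S}\mathbf 1\{\eqref{event}\text{ holds}\}\prod_{i\in S}\frac{\sqrt{1+K}}{2\lambda_i(z)}\,dz.
\]
The right side does not depend on the chosen points. For fixed $z$, the conditional probability of \eqref{event} is at most $\prod_{i\in S}2(1+2K)\sqrt{1+K}\,\lambda_i(z)\rho_i^*(z_i)$. The factors $\lambda_i(z)$ cancel. By Fubini's theorem and \eqref{envelope}, the right side has mean at most $Cm^2(Cm/\sigma)^{|S|}$. For $S=\emptyset$ the argument reduces to the overlap bound. Summing over the patterns completes the proof.
\end{proof}

\begin{theorem}\label{thm-main}
Suppose that Assumption \ref{ass2} holds. Let $\varepsilon\in(0,1/2]$, $\iota\in\{0,\dots,m\}$ and $d={\rm rank}\,A$. There is a random variable $\mathcal T=\mathcal T(b)$ with
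\[
\E\mathcal T\le\min\Big\{(Cm^2)^{\iota+1}\sigma^{-\iota}\log(1/\varepsilon),\ \ (Cm^5)^{d+1}\sigma^{-d}\log^{2d+1}(1/\varepsilon)\Big\}
\]
and the following property. Take any $b$, any $\bar\mu\in(0,1]$ and any run of Algorithm \ref{alg}. Suppose that, for every accepted $k\le T(\varepsilon)$ with $\mu_k\le\bar\mu$, the point $x^k$ has at most $\iota$ outliers and $\|u^k\|_\infty\le R$. Then
\[
T(\varepsilon)\le3072\,\bar\mu^{-3}\big(F(x^0)-\inf F\big)+\mathcal T(b).
\]
\end{theorem}
\begin{proof}
By Proposition \ref{prop-alg} (i) and (ii), the iterates counted by $n_j$ are $2^{-j}$-stationary, and their values are at least $2^{-3j}/384$ apart. Hence $n_j\le N_{2^{-j}}^\iota(b)\le N_{2^{-j}}^m(b)$. Take $\mathcal T:=J+8\sum_{j=0}^JN_{2^{-j}}^\iota$ and apply \eqref{count} and Proposition \ref{prop-count}.
\end{proof}

\begin{remark}
{\bf(a)} The starting point and the inexact solutions may depend on $b$ in any way. The iterates with $\mu_k>\bar\mu$ may have arbitrary residuals and any number of outliers. For the Student's $t$ loss, a bound on $F(x^0)-\inf g$ supplies $R$, because $\phi(u_i^k)\le F(x^0)-\inf g$.

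{\bf(b)} A $\mu$-stationary point remains so when \eqref{prob} is restricted to a coordinate subspace containing it. Hence the condition ``at most $\iota$ outliers'' may be replaced by ``at most $s$ nonzero entries''. The second bound then holds with $d=s$ and an additional factor $\binom ns$.
\end{remark}

\subsection{Linear convergence for almost all data}

Given $\bar u\in\R^m$, let $\I:=\{i:\phi''(\bar u_i)=0\}$ and
\[
|s|_\I:=\max\Big\{\max_{i\in\I}|s_i|,\ \max_{i\notin\I}|s_i|^{2/3}\Big\}.
\]
This gauge defines a translation invariant metric for which Lebesgue measure is doubling.

\begin{proposition}\label{prop-eb}
For fixed $A$ and $g$ there is a null set $\mathcal N\subset\R^m$ with the following property. If $b\notin\mathcal N$ and $\bar x$ is stationary, then there are $\kappa,\eta>0$ such that $|u-\bar u|_\I\le\kappa\mu$ whenever $\mu\in(0,1]$, $x$ is $\mu$-stationary and $\|u-\bar u\|\le\eta$.
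\end{proposition}
\begin{proof}
Fix an integer $R$, a pattern, an index set $\I$, values $\alpha_i\in\{a_-,a_+\}$ for $i\in\I$, and an integer $l\ge1$. There are countably many such choices. Consider the closed set
\[
\mathcal E:=\{z\in\R^m:\ V_i(z)=\alpha_i\text{ for }i\in\I,\ \ \varpi(V_i(z))\ge1/l\text{ for }i\notin\I\}.
\]
For $z,z'\in\mathcal E$, the terms with $i\in\I$ vanish in \eqref{mono}. By \eqref{scalar},
\begin{equation}\label{lip}
\|V(z')-V(z)\|\le Cl\,\|(z'-z)_{\I^c}\|.
\end{equation}
So on $\mathcal E$ we have $V(z)=\Xi(z_{\I^c})$, where $\Xi$ is a Lipschitz map on $\R^{\I^c}$ with $\Xi_\I\equiv\alpha$. On $\mathcal E$, the map $B$ agrees with the Lipschitz map $\hat B(z):=z+(\Sigma-I)\Xi(z_{\I^c})$. The components $\hat B_{\I^c}$ depend only on $z_{\I^c}$.

Call $z\in\mathcal E$ \emph{regular} if it is a density point of $\mathcal E$ for $|\cdot|_\I$, the map $\Xi$ is differentiable at $z_{\I^c}$, and $\hat B'(z)$ is nonsingular. The first two conditions hold almost everywhere on $\mathcal E$, by the density theorem for doubling measures \cite[Theorem 1.8]{Heinonen} and Rademacher's theorem. A Lipschitz map of $\R^m$ into itself sends null sets to null sets, and its critical values form a null set by the area formula \cite{EG}. Hence $B$ sends the irregular points of $\mathcal E$ to a null set. Let $\mathcal N$ be the union of these null sets over all choices.

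Now let $b\notin\mathcal N$, and suppose that the assertion fails at $\bar x$. Then there are $\mu_j$-stationary points $x^j$ with $t_j:=|u^j-\bar u|_\I\to0$ and $\mu_j=o(t_j)$. Take an integer $R>\|\bar u\|_\infty$. After passing to a subsequence, all $u^j$ fit one pattern, and so does $\bar u$. Let $\bar z=z^{\bar x}$. Since $\bar x$ is $\mu$-stationary for every $\mu$, Lemma \ref{lem-key} gives $V(\bar z)=\bar u$, and \eqref{Bid} gives $B(\bar z)=b$. Thus $\bar z$ belongs to a set $\mathcal E$ with the index set $\I$ of $\bar u$, and $\bar z$ is regular.

We have $|z^{x^j}-\bar z|_\I\le2t_j$. By density, there are $z^j\in\mathcal E$ with $|z^j-z^{x^j}|_\I=o(t_j)$. Since $w_{t_j}(u_i^j)\le2t_j$ for $i\in\I$,
\[
\nu_j^3:=\max\Big\{\mu_j^3,\ \max_i w_{t_j}(u_i^j)(z_i^j-z_i^{x^j})^2\Big\}=o(t_j^3).
\]
For large $j$ we have $\nu_j\le t_j\le1$, and $x^j$ is $\nu_j$-stationary. Lemma \ref{lem-key} with the parameter $\nu_j$ yields
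\begin{equation}\label{close}
|V(z^j)-u^j|_\I=O(\nu_j)=o(t_j),
\end{equation}
because the weights with $i\notin\I$ stay away from zero. By \eqref{Bid}, $(B(z^j)-b)_{\I^c}=o(t_j^{3/2})$. The derivative of $\hat B_{\I^c}$ at $\bar z_{\I^c}$ is nonsingular, so $(z^j-\bar z)_{\I^c}=o(t_j^{3/2})$. Then \eqref{lip} gives $|V(z^j)-\bar u|_\I=o(t_j)$. Together with \eqref{close}, this shows that $t_j=o(t_j)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm-linear}
Let $b\notin\mathcal N$, and let $\{x^k\}$ be any bounded run of Algorithm \ref{alg}. Then every cluster point $\bar x$ is stationary, and $Ax^k\to A\bar x$, $F(x^k)\to F(\bar x)$ and $r(x^k)\to0$, all R-linearly.
\end{theorem}
\begin{proof}
A rejected iterate coincides with the next accepted one, so it suffices to consider accepted $k$. Along these, $r(x^k)=O(\mu_k^{3/2})\to0$ by Proposition \ref{prop-alg} and Lemma \ref{lem-dec} (ii). Since $r$ is continuous, $\bar x$ is stationary.

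Take a large accepted $k$ with $\|u^k-\bar u\|\le\eta$. Then $|u^k-\bar u|_\I\le\kappa\mu_k$ and $\|u^{k+1}-u^k\|\le\mu_k$, so $\|u^{k+1}-\bar u\|\le\eta$ as well. By induction, $|u^k-\bar u|_\I\le\kappa\mu_k$ for all large accepted $k$. It follows that $\|u^k-\bar u\|_{u^k,\mu_k}^2=O(\mu_k^3)$. Put $e_k:=F(x^k)-F(\bar x)$, which is nonnegative because $F$ is lsc and $F(x^k)$ is nonincreasing. By \eqref{val}, $e_k=O(\mu_k^3)$.

It remains to show that $\mu_k$ decays geometrically. At a balanced $k$ we have $\mu_k^3/384\le e_k-e_{k+1}$. Hence there is $\vartheta\in(0,1)$ with $e_{k+1}\le\vartheta e_k$ for all large balanced $k$. Let $p$ be the number of balanced iterations up to an accepted index $k$. The parameter $\mu_k$ is at most its value at the last of these (and at most $1$ if $p=0$), so $\mu_k=O(\vartheta^{p/3})$. There are at most $4p+O(1)$ rejections before $k$, so also $\mu_k=O(2^{8p-k})$. Use the first estimate if $p\ge k/16$ and the second otherwise.
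\end{proof}

\begin{remark}
If $A$ is not injective, we make no claim that $x^k$ itself converges. Suppose in addition that $\nabla^2\psi(\bar u)\succ0$ and that the subproblems are solved exactly. Then $W_k:=|\nabla^2\psi(u^k)|+\mu_kI$ tends to $\nabla^2\psi(\bar u)$. At accepted iterations, monotonicity of $\partial g$ gives
\[
\|u^{k+1}-\bar u\|_{u^k,\mu_k}^2\le\ip{W_k(u^k-\bar u)-\nabla\psi(u^k)+\nabla\psi(\bar u)}{u^{k+1}-\bar u}.
\]
So in this case $Ax^k$ converges Q-superlinearly along the accepted iterations.
\end{remark}

\subsection{Convergence rate at global minimizers}

The bounds of Theorem \ref{thm-main} must allow for all stationary points, of which there can be exponentially many. Global minimizers behave better, in analogy with the isolation lemmas of discrete optimization \cite{BV06}. The proof of the next theorem is in Appendix \ref{appB}.

\begin{theorem}\label{thm-global}
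Suppose that Assumption \ref{ass2} holds, and let $\theta\in(0,1)$. With probability at least $1-\theta$, every bounded run of Algorithm \ref{alg} that has as a cluster point a global minimizer $\bar x$ with $\|\bar u\|_\infty\le R$ satisfies
\[
\limsup_{\varepsilon\downarrow0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}\le\frac{Cm^9}{\sigma^4\theta^6}.
\]
\end{theorem}

\section{Examples and lower bounds}\label{sec5}

\subsection{Noise does not give the KL exponent $1/2$}\label{sec5.1}

Let $F(x)=\log(1+(x-b)^2)+|x|$ on $\R$. Up to scaling, this is an instance of \eqref{prob}. For $x>0$,
\[
F'(x)=\frac{(x-b+1)^2}{1+(x-b)^2}.
\]
For every $b>1$, the point $\bar x=b-1$ is stationary and $F(x)-F(\bar x)\sim(x-\bar x)^3/6$ near it. The best KL exponent at $\bar x$ is $2/3$ and the best error bound order is $1/2$. So neither the linear nor the superlinear rate results of \cite{LPWY} apply. Start the proximal gradient method at $x^0=b$ with a stepsize $\alpha\le1/2$. Its errors satisfy $e_{k+1}=e_k-\alpha e_k^2/(1+(1-e_k)^2)$ and hence decay like $1/k$. Algorithm \ref{alg} converges R-linearly for almost every $b$ by Theorem \ref{thm-linear}.

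\subsection{Sharpness of the complexity bound}

\begin{theorem}\label{thm-lower}
There is $c>0$, depending only on $\phi$, with the following property. For all $m\ge1$ and $\sigma\in(0,c]$ there is a function $g$ on $\R^m$ that satisfies Assumption \ref{ass1} (iii) and is such that, with $A=I$, every $b\in[0,\sigma]^m$ has a starting point from which Algorithm \ref{alg} with exact subproblem solutions needs
\[
T(\varepsilon)\ge(c/\sigma)^m\log(1/\varepsilon)\qquad\text{for all }\varepsilon\le c\,\sigma^m.
\]
Along this run, $\|u^k\|_\infty\le|a_+|+5$.
\end{theorem}
\begin{proof}
We build about $\sigma^{1-m}$ parallel valleys, each of which is almost flat for a narrow range of $b_1$.

Let $t_0=a_++3$, and let $c_1>0$ be the minimum of $-\phi''$ on $[t_0-2,t_0+2]$. Fix a nondecreasing $C^2$ function $\chi$ with $\chi(t+1)=\chi(t)+1$ and $\chi=0$ on $[-\frac14,\frac14]$. Choose $c_2\in(0,1]$ with $4\pi Lc_2<c_1$ and $2L\|\chi''\|_\infty c_2\le c_1$. Put $N=\lfloor c_2/\sigma\rfloor$ and $\lambda=4L\sigma N^{1-m}$. For small $c$ we have $N\ge2$, $\sigma\le1/2$ and $\lambda\le\min\{1,c_1/4\}$. Define
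\begin{gather*}
\beta(x):=\sigma\sum_{i=2}^mN^{1-i}\chi(N(x_i-t_0)),\qquad\omega(t):=\frac{c_1}{8\pi^2N^2}\big(1-\cos2\pi N(t-t_0)\big),\\
g(x):=-\phi(x_1-\beta(x))+\frac\lambda2(x_1-t_0)^2+\sum_{i=2}^m\big(\omega(x_i)-\phi(x_i)\big)
\end{gather*}
on the box $[t_0-1,t_0+1]^m$, and let $g=\infty$ elsewhere. On the box $|\beta|\le2\sigma\le1$. The Hessian of the first term of $g$ is a positive semidefinite matrix plus $\phi'(x_1-\beta)\nabla^2\beta$. The latter acts only on $x_2,\dots,x_m$ and has norm at most $L\sigma N\|\chi''\|_\infty\le c_1/2$. Since $\omega''-\phi''\ge c_1/2$, the function $g$ is convex.

For $j_2,\dots,j_m\in\{0,\dots,N-1\}$, consider the valley on which $|N(x_i-t_0)-j_i|<1/4$ for all $i\ge2$. There $\beta$ is constant, and these constants run through all multiples of $\sigma N^{1-m}$ in $[0,\sigma)$. Given $b$, choose a valley with $|b_1-\beta|\le\sigma N^{1-m}=\lambda/(4L)$. On it $F(x)=\sum_iF_i(x_i)$, where
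\[
F_1(t)=\phi(t-b_1)-\phi(t-\beta)+\tfrac\lambda2(t-t_0)^2,\qquad F_i(t)=\phi(t-b_i)-\phi(t)+\omega(t)\quad(i\ge2).
\]
At the two edges of the valley $\omega'=\pm c_1/(4\pi N)$, which exceeds $L\sigma$ in absolute value. So for $i\ge2$, $F_i'$ has a zero $\bar x_i$ inside the valley. Also $\lambda/2\le F_1''\le2\lambda$, and $F_1'$ has a zero $\bar x_1$ with $|\bar x_1-t_0|\le1/4$. Start at $x^0=(t_0+\frac12,\bar x_2,\dots,\bar x_m)$.

Suppose that $x^k=(\bar x_1+e_k,\bar x_2,\dots,\bar x_m)$ with $0<e_k\le e_0$. Along the line through $x^k$ in the first coordinate direction, the partial derivatives of $\Theta_k$ with respect to $x_2,\dots,x_m$ vanish. The first partial derivative at $x^k$ equals $F_1'(x_1^k)\in[\lambda e_k/2,2\lambda e_k]$. The second derivative along the line lies in $[c_1,2L+1+\mu_k]$. Hence the unique minimizer of $\Theta_k$ lies on this line, and $(1-2\lambda/c_1)e_k\le e_{k+1}\le e_k$. Moreover, $\delta_{\mu_k}(x^k)\ge\lambda^2e_k^2/(16L+16)$ when $\mu_k\le1$.

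By induction, $e_k\ge\frac14\exp(-4\lambda k/c_1)$. At $k=T(\varepsilon)$ we obtain $\varepsilon^3\ge c_3\lambda^2\exp(-8\lambda k/c_1)$ with $c_3=1/(256(L+1))$. Since $\lambda\ge\sigma^m$, for $\varepsilon\le\sqrt{c_3}\,\sigma^m$ this gives $T(\varepsilon)\ge c_1(8\lambda)^{-1}\log(1/\varepsilon)$. Finally, $N\ge c_2/(2\sigma)$ implies $c_1/(8\lambda)\ge(c/\sigma)^m$ for small $c$.
\end{proof}

The uniform distribution on $[0,\sigma]^m$ satisfies Assumption \ref{ass2}, and here $\iota=d=m$. Thus the powers of $1/\sigma$ in Theorem \ref{thm-main}, and the logarithm in its first bound, cannot be improved. Taking $m=1$ and $\sigma$ proportional to $\varepsilon$ shows that without noise the method can need at least $c/\varepsilon$ iterations.

\section{Conclusions}

For robust regression with an arbitrary design matrix and any closed convex regularizer that is bounded below, noise in the observations suffices for linear convergence of the fitted values along bounded runs of a proximal Newton method. For bounded residuals, we identified $\sigma^{-\iota}$ as the sharp dependence of the cost per digit on the noise level, where $\iota$ bounds the number of outliers at the nearly stationary iterates. We have not optimized the powers of $m$. Our lower bound concerns this method and a starting point chosen with knowledge of $b$. Whether a starting point independent of $b$ permits a better bound remains open.

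\appendix
\section{Proof of Proposition \ref{prop-count} (ii)}\label{appA}

Write $\tau=\mu^{3/2}$. Cut $[-R,R]$ at the points $a$ and $a\pm2^j\mu$, for $a\in\{a_-,a_+\}$ and $j\ge0$. This gives a partition into $q\le C\log(2/\mu)$ intervals. On each of them $\phi'$ is monotone and $w_\mu$ varies by a factor of at most $C$. The \emph{type} of a residual $u$ is the list of intervals $U_i\ni u_i$. For a given type, put $\bar w_i:=\sup_{U_i}w_\mu$ and fix $t_i\in U_i$.

Let $A_i$ be the rows of $A$. For a given type, choose a set $P$ of $d$ indices for which the weighted rows $\bar w_i^{1/2}A_i$ span the largest $d$-dimensional volume. By Cramer's rule, every weighted row is a combination of the chosen ones with coefficients in $[-1,1]$. Hence
\begin{equation}\label{span}
\sum_{i=1}^m\bar w_is_i^2\le m^2|s|^2\quad\text{for }s\in{\rm range}\,A,\qquad\text{where }|s|^2:=\sum_{i\in P}\bar w_is_i^2.
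\end{equation}

Fix $P$, in one of at most $m^d$ ways, and condition on $b_{P^c}$. The intervals $(U_i)_{i\notin P}$ are determined by the position of $Ax$ relative to at most $m(q+1)$ hyperplanes in a $d$-dimensional space. They can therefore take at most $(Cmq)^d$ values. So at most $(Cmq^2)^d$ types can occur as $x$ and $b_P$ vary. Fix one such type with basis $P$. To each pair $(x,b_P)$ such that $x$ is $\mu$-stationary for $b$ and has this type, assign $z\in\R^P$ by
\[
z_i:=(Ax)_i-\frac{\phi'(u_i)-\phi'(t_i)}{3m^2\bar w_i}.
\]
Note that $|z_i-b_i|\le2R$.

Take two such pairs and let $s=A(x'-x)$. Adding their stationarity inequalities gives $\ip{\nabla\psi(u')-\nabla\psi(u)}{s}\le2\mu^3+\sum_i\bar w_is_i^2$. For $i\notin P$ we have $u_i'-u_i=s_i$, so $|\phi'(u_i')-\phi'(u_i)|\le\bar w_i|s_i|$. By \eqref{span},
\[
\sum_{i\in P}(\phi'(u_i')-\phi'(u_i))s_i\le2\mu^3+2m^2|s|^2,\qquad\text{and so}\qquad\sum_{i\in P}\bar w_i(z_i'-z_i)s_i\ge\tfrac13|s|^2-\mu^3.
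\]
Tile $\R^P$ by boxes with sides $\tau/\bar w_i^{1/2}\le1$, and suppose that $z$ and $z'$ lie in the same box $Q$. The last inequality gives $|s|\le4\sqrt m\,\tau$. The definition of $z$ then gives $|\phi'(u_i')-\phi'(u_i)|\le15m^3\bar w_i^{1/2}\tau$ for $i\in P$. Since $\phi'$ is monotone on $U_i$, inequality \eqref{scalar} yields $\bar w_i^{1/2}|u_i'-u_i|\le Cm^3\tau$. Hence $\bar w_i^{1/2}|b_i'-b_i|\le Cm^3\tau$ for $i\in P$.

Consequently, the vectors $b_P$ that produce some $z\in Q$ lie in a box of volume at most $(Cm^3)^d\,{\rm vol}\,Q$. At these vectors the density of $b_P$ is at most $\prod_{i\in P}\rho_i^*(\zeta_i)$ for every $\zeta\in Q$. By \eqref{envelope}, the expected number of occupied boxes is at most $(Cm^3/\sigma)^d$.

Finally, if two pairs have the same $b$ and the same box, then stationarity, Taylor's formula and \eqref{span} give $|F(x)-F(x')|\le\mu^3+\sum_i\bar w_is_i^2\le17m^3\mu^3$. So each box holds at most $Cm^3$ points of an admissible set. Altogether,
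\[
\E N_\mu^m\le m^d\,(Cmq^2)^d\,(Cm^3/\sigma)^d\,Cm^3.\eqno\Box
\]

\section{Proof of Theorem \ref{thm-global}}\label{appB}

Let $\Psi(y):=\psi(y-b)+h(y)$. Then $\inf\Psi=\inf F$, and $\bar y:=A\bar x$ minimizes $\Psi$ whenever $\bar x$ minimizes $F$. In Steps 1 and 2 we fix an index $i$, condition on the other entries of $b$, and write $W(\beta)$ for the optimal value when $b_i=\beta$. For all $y$ and $s$, with $u=y-b$,
\begin{equation}\label{touch}
W(b_i+s)\le\Psi(y)+\phi(u_i-s)-\phi(u_i).
\end{equation}

\medskip\noindent
{\bf Step 1: global minimizers avoid the inflection points.}
The argument is a form of cyclical monotonicity, as used in optimal transport \cite{Villani}. Fix $a\in\{a_-,a_+\}$ and $\eta\in(0,1]$. Let $\mathcal Z$ be the set of values of $b_i$ for which some global minimizer has $|\bar u_i-a|\le\eta$. Suppose that $\beta,\beta+s\in\mathcal Z$ with $\eta\le s\le\sqrt\eta$. Apply \eqref{touch} at the minimizers for both values and expand $\phi$ at $a$. This gives
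\[
\big|W(\beta+s)-W(\beta)+\phi'(a)s+\tfrac16\phi'''(a)s^3\big|\le C\eta s^2.
\]
Now take three points of $\mathcal Z$ with consecutive gaps $s,t\ge\eta$ and $s+t\le\sqrt\eta$. The increments of $W$ are additive, whereas $(s+t)^3-s^3-t^3=3st(s+t)$. Hence $st\le C\eta(s+t)$, and so $\min\{s,t\}\le C\eta$. It follows that $\mathcal Z$ has measure at most $C\eta$ in each interval of length $\sqrt\eta$. By unimodality, $\mathbb P(b_i\in\mathcal Z)\le C(\sqrt\eta+\eta/\sigma)$.

Choose $\eta=c\,\sigma\theta^2/m^2$ and take a union bound over $i$ and $a$. With probability at least $1-\theta/2$, every global minimizer with $\|\bar u\|_\infty\le R$ satisfies $|\phi''(\bar u_i)|\ge c\eta$ for all $i$.

\medskip\noindent
{\bf Step 2: quadratic growth.}
The function $W$ is $L$-Lipschitz and $L\beta^2/2-W(\beta)$ is convex. So $W$ has a second-order expansion almost everywhere, $L-W''\ge0$, and $\int_U(L-W'')\le L|U|+2L$ for every interval $U$. Integrating over the superlevel sets of $\rho_i$ gives $\E(L-W''(b_i))\le3L/\sigma$. Put $\Lambda=6Lm/(\sigma\theta)$. With probability at least $1-\theta/2$, we have $L-W''(b_i)<\Lambda$ for all $i$.

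On this event, \eqref{touch} at $\bar y$ gives $W'(b_i)=-\phi'(\bar u_i)$. For general $y$ and small $|s|$ it then gives
\[
\Psi(y)-\Psi(\bar y)\ge(\phi'(u_i)-\phi'(\bar u_i))s-\Lambda s^2/2.
\]
Let $D=\nabla^2\psi(\bar u)$ and $\|s\|_D^2:=\sum_i|D_{ii}|s_i^2$. For $y$ near $\bar y$, maximize over $s$, use Step 1, and average over $i$. We obtain
\begin{equation}\label{growth}
\Psi(y)-\Psi(\bar y)\ge\alpha\|y-\bar y\|_D^2\quad\text{for $y$ near $\bar y$},\qquad\alpha:=c\eta/(m\Lambda)\le1.
\end{equation}

\medskip\noindent
{\bf Step 3: the constant in the error bound.}
We may assume that $b\notin\mathcal N$. Use Section \ref{sec2.2} with $\lceil R\rceil+1$ in place of $R$ and with the pattern of $\bar u$. Put $\bar z=z^{\bar x}$, so that $V(\bar z)=\bar u$ and $Y(\bar z)=\bar y$. Here $\I=\emptyset$, and $\bar z$ is an interior point of $\mathcal E$ for large $l$. By the proof of Proposition \ref{prop-eb}, the maps $V$, $Y$ and $B$ are differentiable at $\bar z$, and $B'(\bar z)$ is nonsingular.

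Fix a direction $\zeta$. Let $\dot v$, $\dot y$ and $\dot b=\dot y-\dot v$ be the derivatives of the three maps along $\zeta$. For an integer $p\ge1$ and small $t>0$, let $Y_j$ and $V_j$ be the values at $\bar z+(jt/p)\zeta$. Since $-\nabla\psi(V_j)\in\partial h(Y_j)$,
\begin{align*}
h(Y_p)-h(\bar y)&\le-\sum_{j=1}^p\ip{\nabla\psi(V_j)}{Y_j-Y_{j-1}}\\
&=-\ip{\nabla\psi(\bar u)}{Y_p-\bar y}-\frac{p+1}{2p}\,t^2\ip{D\dot v}{\dot y}+o(t^2).
\end{align*}
Add the Taylor expansion of $\psi(Y_p-b)-\psi(\bar u)$, use \eqref{growth}, and let first $t\to0$ and then $p\to\infty$. This yields $2\alpha\|\dot y\|_D^2\le\ip{D\dot b}{\dot y}$, and hence $\|\dot v\|_D\le(1+\frac1{2\alpha})\|\dot b\|_D$. Since $B'(\bar z)$ is nonsingular, it follows that
\begin{equation}\label{VB}
\|V(z)-\bar u\|_D\le(2/\alpha)\|B(z)-b\|_D\qquad\text{for $z$ near $\bar z$}.
\end{equation}

\medskip\noindent
{\bf Step 4: counting the iterations.}
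By Theorem \ref{thm-linear}, $u^k\to\bar u$. For large accepted $k$, the residual $u^k$ fits the pattern, and Lemma \ref{lem-key} gives $\|V(z^{x^k})-u^k\|_D\le2K\mu_k^{3/2}$. By \eqref{Bid} and \eqref{VB}, $\|u^k-\bar u\|_D\le10K\mu_k^{3/2}/\alpha$. Then \eqref{val} gives $F(x^k)-\inf F\le CK^2\mu_k^3/\alpha^2$ for all large accepted $k$.

Each balanced iteration lowers $F$ by at least $\mu_k^3/384$. Since $\mu_k\ge2^{-k}$, for all large $j$ the whole run contains at most
\[
CK^2/\alpha^2\le Cm^9\sigma^{-4}\theta^{-6}
\]
balanced iterations with $\mu_k=2^{-j}$. Each of the remaining finitely many values of $j$ contributes finitely many balanced iterations. The theorem now follows from \eqref{count} with $\bar\mu=1$. \hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{AMR11} {\sc D.~Arthur, B.~Manthey, and H.~R\"oglin}, {\em Smoothed analysis of the $k$-means method}, J. ACM, 58 (2011), Article 19.

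\bibitem{AW} {\sc J.-M.~Aza\"is and M.~Wschebor}, {\em Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BV06} {\sc R.~Beier and B.~V\"ocking}, {\em Typical properties of winners and losers in discrete optimization}, SIAM J. Comput., 35 (2006), pp.~855--881.

\bibitem{CC26} {\sc D.~Cortild and C.~Cartis}, {\em From worst-case to smoothed complexity in continuous optimization}, arXiv:2611.14282, 2026.

\bibitem{DIL16} {\sc D.~Drusvyatskiy, A.~D.~Ioffe, and A.~S.~Lewis}, {\em Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim., 26 (2016), pp.~513--534.

\bibitem{DL11} {\sc D.~Drusvyatskiy and A.~S.~Lewis}, {\em Generic nondegeneracy in convex optimization}, Proc. Amer. Math. Soc., 139 (2011), pp.~2519--2527.

\bibitem{EG} {\sc L.~C.~Evans and R.~F.~Gariepy}, {\em Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{FGHS} {\sc J.~Fearnley, P.~W.~Goldberg, A.~Hollender, and R.~Savani}, {\em The complexity of computing KKT solutions of quadratic programs}, in Proceedings of STOC, 2024; arXiv:2311.13738.

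\bibitem{Heinonen} {\sc J.~Heinonen}, {\em Lectures on Analysis on Metric Spaces}, Springer, 2001.

\bibitem{LeeWright19} {\sc C.-P.~Lee and S.~J.~Wright}, {\em Inexact successive quadratic approximation for regularized optimization}, Comput. Optim. Appl., 72 (2019), pp.~641--674.

\bibitem{LeeWright26} {\sc C.-P.~Lee and S.~J.~Wright}, {\em Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions}, arXiv:2602.10470, 2026.

\bibitem{LPQ} {\sc R.~Liu, S.~Pan, and Y.~Qian}, {\em An inexact $q$-order regularized proximal Newton method for nonconvex composite optimization}, arXiv:2311.06871, 2023.

\bibitem{LPWY} {\sc R.~Liu, S.~Pan, Y.~Wu, and X.~Yang}, {\em An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization}, arXiv:2209.09119, 2022.

\bibitem{Minty} {\sc G.~J.~Minty}, {\em Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.

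\bibitem{Mordu23} {\sc B.~S.~Mordukhovich, X.~Yuan, S.~Zeng, and J.~Zhang}, {\em A globally convergent proximal Newton-type method in nonsmooth convex optimization}, Math. Program., 198 (2023), pp.~899--936.

\bibitem{NP06} {\sc Y.~Nesterov and B.~T.~Polyak}, {\em Cubic regularization of Newton method and its global performance}, Math. Program., 108 (2006), pp.~177--205.

\bibitem{ST04} {\sc D.~A.~Spielman and S.-H.~Teng}, {\em Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004), pp.~385--463.

\bibitem{Villani} {\sc C.~Villani}, {\em Optimal Transport: Old and New}, Springer, 2009.

\bibitem{vomDahl} {\sc S.~vom Dahl and C.~Kanzow}, {\em An inexact regularized proximal Newton method without line search}, Comput. Optim. Appl., 89 (2024), pp.~585--624.

\bibitem{Yomdin} {\sc Y.~Yomdin}, {\em The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp.~495--515.

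\bibitem{Yue19} {\sc M.-C.~Yue, Z.~Zhou, and A.~M.-C.~So}, {\em A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo--Tseng error bound property}, Math. Program., 174 (2019), pp.~327--358.

\bibitem{ZhouSo} {\sc Z.~Zhou and A.~M.-C.~So}, {\em A unified approach to error bounds for structured convex optimization problems}, Math. Program., 165 (2017), pp.~689--728.
\end{thebibliography}

\end{document}
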